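\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumptions}

\title{A Topological Perspective on the Interpolating Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Interpolating Information Criterion (IIC) scores an overparameterized model on two premises: the regularizer selects a unique interpolator, and the empirical neural tangent kernel is invertible there. On random data, both can hold once the number of parameters $d$ reaches the sample size $n$. We ask how far such a dataset lies from one on which they fail. For every smooth model and every continuous coercive regularizer, with high probability it is enough to move each of $n$ standard Gaussian inputs by $\sqrt{d/n}+\mathcal{O}(\sqrt{\log n})$, keeping all labels correct. This radius does not depend on the input dimension $p$. Its leading constant is optimal, and its order is optimal up to $d=np$. At the same scale, any continuous training procedure can be prevented from fitting label noise, with no restriction on the size of the weights. In contrast, we give a model with $\mathcal{O}(n+p)$ parameters whose cold posterior is continuous on all datasets with distinct inputs. The obstruction therefore comes from selecting a single interpolator.
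\end{abstract}

\section{Introduction}

Models that fit their training data exactly are now routine in machine learning, and often predict well \cite{belkin,zhang}. Entry into this \emph{interpolating regime} is usually decided by a count: $n$ scalar labels impose $n$ equations, so $d\geq n$ parameters should suffice. On random data the count is accurate. For several network architectures, the \emph{empirical neural tangent kernel} (NTK) is invertible with high probability once $d$ exceeds $n$ by logarithmic factors \cite{montanari,bombari}.

To compare models in this regime, Hodgkinson et al.\ introduced the \emph{Interpolating Information Criterion} (IIC) \cite{iic} and examined it from a PAC-Bayesian viewpoint \cite{pac}; see also \cite{hu}. Their derivation takes two limits. The first cools the likelihood, giving a \emph{cold posterior} on the set of zero loss. The second cools the prior, leaving one interpolator. It is assumed that this interpolator is unique and that the NTK is invertible. Indeed, the log-determinant of the NTK is proposed in \cite{pac} as a measure of sharpness which escapes the degeneracy of the loss Hessian.

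How stable are these assumptions? The framework allows almost any model and regularizer, so one might hope that a careful design would keep typical data far from any failure. For linear models, the theory of $k$-regular maps shows that singular datasets exist \emph{somewhere} unless $d$ is at least of order $np$, where $p$ is the input dimension \cite{brs,cohen,chisholm,bcclz}. It does not say whether they lie near the data one observes. The \emph{law of robustness} \cite{bubeck} does concern typical data, and has the same threshold. However, it bounds the Lipschitz constant of a fixed predictor, and requires polynomially bounded weights. That requirement has been removed for two-layer piecewise linear networks \cite{shmalo}, but cannot be removed in general.

We determine how large the distance from a typical dataset to a failure can be, over \emph{all} models and regularizers. The answer is of order $\sqrt{d/n}$ per input, whereas the inputs have norm about $\sqrt p$. When $n\log n\ll d\leq p$, no model improves on linear regression, even in the leading constant. The same method gives a sharp bound on the distance to an NTK with $k$ zero eigenvalues, and a law of robustness for training procedures with arbitrary weights. To our knowledge, these bounds are new even for linear models with general features. We also show that the cold posterior can be continuous in the data with far fewer than $np$ parameters.

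\section{Regular Datasets}

Consider a model $f:\R^p\times\R^d\to\R$ and inputs $X=(x_1,\dots,x_n)\in\R^{n\times p}$. Throughout, $n$ is even and $d\geq n$. Write $F_X(\theta)=(f(x_i,\theta))_{i=1}^n$, and let $DF_X(\theta)$ be its $n\times d$ Jacobian. For labels $y\in\R^n$, the empirical risk and its zero set are
\[
L_n(\theta)=\tfrac1n\|F_X(\theta)-y\|^2,\qquad \mathcal{M}=\{\theta\in\R^d:F_X(\theta)=y\}.
\]
Unless stated otherwise, $y_i=g(x_i)$ for a fixed target $g$, so a perturbed input receives its correct label. If a regularizer $R$ is minimized at $\theta_0$ on $\R^d$ and at $\theta^\star$ on $\mathcal{M}$, the criterion of \cite{iic,pac} is
\[
\mathrm{IIC}=\log[R(\theta^\star)-R(\theta_0)]+\frac{S+K}{n}-\log n,\qquad S=\log\det\big(DF_X(\theta^\star)DF_X(\theta^\star)^\top\big).
\]
Here $K$ is the difference between the log-determinants of the Hessians of $R$ along $\mathcal{M}$ at $\theta^\star$ and on $\R^d$ at $\theta_0$. We retain only the conditions needed to define the sharpness $S$.

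\begin{definition}
A dataset $X$ is \emph{regular} if $R$ has a unique minimizer $\theta^\star(X)$ over $\mathcal{M}$ and $DF_X(\theta^\star(X))$ has rank $n$. For a collection $\mathcal{B}$ of datasets, let
\[
\dist(X,\mathcal{B})=\inf_{X'\in\mathcal{B}}\ \max_{i\leq n}\|x_i-x_i'\|.
\]
The \emph{radius of regularity} $r^\star(X)$ is the distance from $X$ to the datasets which are not regular.
\end{definition}

Regularity always fails if two inputs coincide. For standard Gaussian inputs with $p\gg\log n$, this takes a perturbation of about $\sqrt{p/2}$. The question is whether failure occurs much sooner, while the inputs remain well separated.

The source of such failures is classical. When $p\geq2$, two inputs can be exchanged without colliding. For a linear model with $d=n$, the exchange reverses the sign of $\det DF_X$, which must therefore vanish along the way \cite{mairhuber}. For $d>n$, Cohen and Handel \cite{cohen} replaced the sign by Stiefel--Whitney classes, and Handel \cite{handel} applied these to many pairs of points at once. We use the same classes. They remain available for a nonlinear model because a unique interpolator cannot depend on the order of the data.

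\section{Perturbation Bounds}

The main difficulty is to bring a topological obstruction close to a random dataset. Concentration of measure can amplify a failure of non-negligible probability into a poisoning attack \cite{mahloujifar}, but here the failures may have probability zero. Waist inequalities \cite{gromov} handle null sets, but they control Euclidean distance. A bound of order $\sqrt d$ on $\|X-X'\|_F$ says nothing once $d\gg p$, as it allows two inputs to coincide. Each input has to be controlled separately. Our argument has three steps:
\begin{itemize}[leftmargin=*]
\item \textbf{Topology:} pair the inputs, and let the difference of each pair range over a random linear image of a sphere of dimension about $2d/n$. Every such family of datasets contains a failure.
\item \textbf{Comparison:} by Gordon's inequality \cite{gordon85,gordon88}, a small ball about a Gaussian point is essentially at least as likely to meet any given set as one of these random spheres.
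\item \textbf{Replacement:} exchange the spheres for balls, one pair at a time. The losses in probability add up, but the radii do not.
\end{itemize}
No bound is imposed on the weights or on any derivative of the model.

\begin{assumption}
We use the following conditions:
\begin{enumerate}[label=(\Alph*),leftmargin=1cm,itemsep=0em]
\item $x_1,\dots,x_n$ are independent with distribution $\mathcal{N}(0,I_p)$;
\item $f$ and $\nabla_\theta f$ are continuous on $\R^p\times\R^d$;
\item $g$ and $R$ are continuous, and $R(\theta)\to\infty$ as $\|\theta\|\to\infty$.
\end{enumerate}
\end{assumption}

Fix $0<\delta<1$ and write $\Delta=2\sqrt{\log(n/\delta)}$. Our main result follows. All proofs are given in Appendix~\ref{app}.

\begin{theorem}[Radius of Regularity]\label{thm:main}
Under (A)--(C), with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
r^\star(X)\leq\sqrt{d/n}+\Delta.
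\end{equation}
Also, $r^\star(X)\leq14\sqrt{d/n}$ with probability at least $1-e^{-n/16}$. If every dataset with distinct inputs is regular, then $d\geq n(p+1)/2$.
\end{theorem}

The last assertion extends the bound of \cite{brs} to nonlinear models. For a nonconvex problem, the failure in Theorem~\ref{thm:main} might only be a tie between minimizers. Replacing the minimizer by the output of an optimizer does not help. Define a \emph{training procedure} to be a continuous map $\hat\theta:\R^{n\times p}\to\R^d$, and call it \emph{symmetric} if it is invariant under reordering the inputs. Under (B) and (C), any fixed number of full-batch gradient steps from a fixed initialization is an example.

\begin{theorem}[Degeneracy of the NTK]\label{thm:rank}
Assume (A) and (B). Let $\hat\theta$ be a symmetric training procedure, and let $2k$ divide $n$. With probability at least $1-\delta$,
\[
\dist\big(X,\{X':\rank DF_{X'}(\hat\theta(X'))\leq n-k\}\big)\leq\sqrt{kd/n}+\Delta.
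\]
\end{theorem}

The obstruction is also visible in the training error. Suppose that $y_i=g(x_i)+\varepsilon_i$ for a fixed noise vector $\varepsilon$, on which the training procedure may depend. Let
\[
\hat L(X)=\frac1n\sum_{i=1}^n\big(f(x_i,\hat\theta(X))-g(x_i)-\varepsilon_i\big)^2.
\]
Sort the noise as $\varepsilon_{(1)}\leq\dots\leq\varepsilon_{(n)}$, and put $\sigma_j=\frac12(\varepsilon_{(n+1-j)}-\varepsilon_{(j)})$ for $j\leq n/2$. The next result does not need symmetry, so it also covers stochastic gradient descent, conditionally on its random seed.

\begin{theorem}[Law of Robustness for Training]\label{thm:noise}
Assume (A). Let $f$ and $g$ be arbitrary functions, let $\hat\theta$ be any training procedure, and let $1\leq k\leq n/2$. With probability at least $1-\delta$,
\[
\dist\Big(X,\Big\{X':\hat L(X')\geq\frac2n\sum_{j=k}^{n/2}\sigma_j^2\Big\}\Big)\leq\sqrt{\frac{d}{2k}+1}+\Delta.
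\]
\end{theorem}

For example, suppose that half of the $\varepsilon_i$ equal $\sigma>0$ and half equal $-\sigma$, and let $0<\eta\leq1$. Taking $k=\lceil\eta n/2\rceil$, datasets with training error above $(1-\eta)\sigma^2$ lie within distance $\sqrt{d/(\eta n)+1}+\Delta$. This is so even though the model is \emph{retrained} on the perturbed data. When $g=0$, no label is changed, and the trained model does little better than predicting zero.

These bounds are sharp. The use of a projection in (b), and the construction in (c), follow the upper bound in \cite{bubeck}.

\begin{proposition}[Attainability]\label{prop:sharp}
Under (A), each inequality below holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=1cm,itemsep=0em]
\item Let $d\leq p$, and consider linear regression on the first $d$ coordinates with $R(\theta)=\|\theta\|^2$. The distance in Theorem~\ref{thm:rank}, which equals $r^\star(X)$ when $k=1$, is at least
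\[
\sqrt{k}\,\Big(\sqrt{d/n}-1-\sqrt{2\log(1/\delta)/n}\Big).
\]
\item If $1\leq s\leq p$ and $d\geq n(s+1)$, there is a linear model with polynomial features which, for $R(\theta)=\|\theta\|^2$, has $r^\star(X)\geq\sqrt{(s-1)/2}-\Delta$.
\item Let $g=0$, with noise $\pm\sigma$ as above. If $1\leq s\leq p$ and $d\geq2k(s+1)$, there are a smooth model and a training procedure for which the distance in Theorem~\ref{thm:noise} is at least $\sqrt{(s-1)/2}-\Delta-\frac12$.
\end{enumerate}
\end{proposition}

For fixed $\delta$, the largest attainable radius of regularity is therefore $(1+o(1))\sqrt{d/n}$ when $n\log n\ll d\leq p$. On the whole range $n\log n\ll d\leq np$, the bound (\ref{eq:main}) is optimal up to a factor of $\sqrt2+o(1)$.

It remains to ask which of the two limits behind the IIC is responsible. As in \cite{pac}, take the prior $\pi_\tau\propto e^{-R/\tau}$ and the posterior $\rho_\gamma\propto e^{-L_n/\gamma}\pi_\tau$. Let $\mathcal{C}$ denote the set of $X$ with distinct inputs, and allow arbitrary labels.

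\begin{theorem}[Continuity of the Cold Posterior]\label{thm:cold}
There is a polynomial model with $d=2n+2\lceil\sqrt{n(p+1)}\rceil$ parameters such that the following holds for $R(\theta)=\frac12\|\theta-\theta_0\|^2$, every $\theta_0$, and every $\tau>0$. For all $(X,y)\in\mathcal{C}\times\R^n$, the posterior $\rho_\gamma$ converges weakly as $\gamma\to0^+$ to a probability measure $\rho_0$ on $\mathcal{M}$. The map $(\gamma,X,y)\mapsto\rho_\gamma$ is weakly continuous on $[0,\infty)\times\mathcal{C}\times\R^n$.
\end{theorem}

When $p=n$, for instance, $4n+2$ parameters give a continuous cold posterior on all of $\mathcal{C}$. A regular interpolator on all of $\mathcal{C}$ requires at least $n(n+1)/2$ parameters, whatever the model.

\section{Discussion and Conclusions}

The count $d\geq n$ can make interpolation possible, but the ratio $d/n$ limits how far the data may move before it breaks down. Our results are consistent with guarantees for independent samples \cite{montanari,bombari}, since the perturbed dataset is chosen with knowledge of the model. They show that such guarantees cannot hold uniformly over neighbourhoods much larger than $\sqrt{d/n}$.

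For the IIC, the effect can be a misleadingly good score. Consider $f(x,\theta)=\theta\cdot\phi(x)$ with real-analytic features, $R(\theta)=\frac12\|\theta\|^2$, and a realizable target $g=\theta^\circ\cdot\phi$. Then $K=0$ and $R(\theta^\star)\leq R(\theta^\circ)$. If any dataset is regular, analyticity makes the regular datasets dense, and $S\to-\infty$ as they approach a singular one. Hence the IIC is unbounded below on the correctly labelled regular datasets in any ball of radius greater than $r^\star(X)$. This follows from the formula for the IIC alone; we do not use the PAC-Bayes bound of \cite{pac}.

Several extensions are immediate. For multiple outputs, the proof of Theorem~\ref{thm:main} applies to the Jacobian rows of one output coordinate. If the inputs are the image of a Gaussian under a $\lambda$-Lipschitz map, absorbing that map into the model multiplies each upper bound by $\lambda$. Theorem~\ref{thm:noise} also covers procedures which are continuous only as maps into a separable metric space of predictors of covering dimension $d$. Such a space embeds in $\R^{2d+1}$ \cite{hurewicz}, so it suffices to replace $d$ by $2d+1$.

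Finally, two questions remain open. We have not determined the optimal constant when $p<d\ll np$, which lies between $1/\sqrt2$ and $1$. Our proofs also establish only the existence of the perturbations, and it would be useful to know when they can be found efficiently.

\appendix
\section{Appendix}\label{app}

Let $N=n/2$, and let $\Sph^q\subset\R^{q+1}$ be the unit sphere, where $q\geq1$. Under (A), the vectors
\[
\mu_j=(x_{2j-1}+x_{2j})/\sqrt2,\qquad z_j=(x_{2j-1}-x_{2j})/\sqrt2,\qquad j=1,\dots,N,
\]
are independent standard Gaussians. For $v\in(\R^p)^N$, let $X[v]$ be the dataset whose inputs $2j-1$ and $2j$ are $(\mu_j+v_j)/\sqrt2$ and $(\mu_j-v_j)/\sqrt2$. Thus $X=X[z_1,\dots,z_N]$, and negating $v_j$ exchanges the inputs of the $j$th pair.

\subsection{Comparison and replacement}

Write $\Phi$ for the standard normal distribution function. We use two standard facts \cite{ledoux}. By Gaussian isoperimetry, the closed $s$-neighbourhood of a set of Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+s)$. By Gaussian concentration, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ or more with probability at most $e^{-t^2/2}$, and likewise for the lower tail.

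We also use Gordon's inequality \cite[Theorem 1.1]{gordon85}. Let $(U_{ij})$ and $(V_{ij})$ be finite centred Gaussian arrays such that $\E U_{ij}U_{i'j'}-\E V_{ij}V_{i'j'}$ is nonnegative, and is zero when $i=i'$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(U_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(V_{ij}-c_{ij})$. Part (i) of the next lemma is a version of the escape theorem of \cite{gordon88}.

\begin{lemma}\label{lem:compare}
Let $\nu=q+1$, and let $z\in\R^p$ and $G\in\R^{p\times\nu}$ be standard Gaussian. For a closed set $E\subset\R^p$, let $\psi(x)$ be the Euclidean distance from $x$ to $E$, and put $\alpha=\Prob(G\Sph^q\cap E\neq\emptyset)$. Then
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item $\Prob(\psi(z)\leq\sqrt\nu+2t)\geq\alpha-e^{-t^2/2}$ for every $t>0$;
\item $\Prob(\psi(z)\leq7\sqrt\nu)\geq\frac12\alpha+\frac12\Prob(z\in E)$.
\end{enumerate}
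\end{lemma}

\begin{proof}
By intersecting with increasing balls, we may assume that $E$ is compact and nonempty. Let $G$, $z$, $\zeta\sim\mathcal{N}(0,1)$ and $h\sim\mathcal{N}(0,I_\nu)$ be independent. For $i=(u,e)\in\Sph^q\times E$ and $j=w\in\Sph^{p-1}$, set
\[
U_{ij}=w^\top Gu+\zeta,\qquad V_{ij}=w\cdot z+h\cdot u,\qquad c_{ij}=w\cdot e.
\]
The difference of covariances is $(1-w\cdot w')(1-u\cdot u')$, so Gordon's inequality applies on finite nets. Refining the nets and using $\psi(x)=\min_e\max_w w\cdot(x-e)$ shows that
\begin{equation}\label{eq:dom}
Y+\zeta\ \text{ stochastically dominates }\ \psi(z)-\|h\|,\qquad\text{where } Y=\min_{u\in\Sph^q}\psi(Gu).
\end{equation}
Note that $\alpha=\Prob(Y=0)$, and that $Y$ is $1$-Lipschitz in $G$ for the Frobenius norm.

(i) If $\E\psi(z)\leq\sqrt\nu+t$, concentration shows that the left-hand side is at least $1-e^{-t^2/2}$. Otherwise, (\ref{eq:dom}) gives $\E Y\geq\E\psi(z)-\sqrt\nu>t$, and concentration gives $\alpha\leq e^{-t^2/2}$. The claim holds in either case.

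(ii) Put $s=3\sqrt\nu$ and $\beta=\Prob(\psi(z)\leq2s)\geq\Prob(z\in E)$. A change of variables in the Gaussian integral gives
\begin{equation}\label{eq:tail}
\Phi(-a-t)\leq e^{-at-t^2/2}\,\Phi(-a),\qquad a,t\geq0.
\end{equation}
If $\beta>\frac12$, isoperimetry and (\ref{eq:tail}) give $\Prob(\psi(z)>7\sqrt\nu)\leq e^{-\nu/2}(1-\beta)\leq\frac12(1-\beta)$, which proves (ii). It remains to show that $\alpha\leq\beta$ when $\beta\leq\frac12$.

In this case, define $b$ by $\Phi(-b)=\Prob(\psi(z)\leq s)>0$. Isoperimetry gives $\beta\geq\Phi(s-b)$. Hence $b\geq s$, and (\ref{eq:tail}) yields $\Phi(-b)\leq e^{-bs/2}\beta$. Set $\lambda=b^2/s\geq\sqrt\nu$. Since $\Phi(-b)\geq e^{-b^2}$ for $b\geq2$,
\[
\E e^{-\lambda\psi(z)}\leq\Phi(-b)+e^{-\lambda s}\leq2e^{-bs/2}\beta.
\]
Next, take an $\epsilon$-net of $\Sph^q$ with $\epsilon=\sqrt\nu/\lambda\leq1$ and at most $(3/\epsilon)^\nu$ points. Some point $u$ of the net satisfies $h\cdot u\geq(1-\epsilon^2/2)\|h\|$. As $(1-\epsilon^2/2)^{-2}\leq1+3\epsilon^2$,
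\[
\E e^{\lambda\|h\|}\leq(3/\epsilon)^\nu e^{\lambda^2(1+3\epsilon^2)/2}\leq e^{\lambda^2/2}(14\lambda/\sqrt\nu)^\nu.
\]
By (\ref{eq:dom}), $\alpha e^{\lambda^2/2}\leq\E e^{-\lambda(Y+\zeta)}\leq\E e^{-\lambda\psi(z)}\,\E e^{\lambda\|h\|}$. Writing $\kappa=b/s\geq1$, we conclude that
\[
\alpha\leq2\big(42\kappa^2e^{-9\kappa/2}\big)^\nu\beta\leq2\big(42e^{-9/2}\big)^\nu\beta\leq\beta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:replace}
Let $A$ be a random nonempty compact subset of $\R^p$. Suppose that, for every closed $E\subset\R^p$, the closed ball of radius $r$ about a standard Gaussian point meets $E$ with probability at least $\Prob(A\cap E\neq\emptyset)-\epsilon$. Let $A_1,\dots,A_N$ be independent copies of $A$, independent of $X$. Under (A), for every closed $\mathcal{B}\subset\R^{n\times p}$,
\[
\Prob\big(\dist(X,\mathcal{B})\leq r/\sqrt2\big)\geq\Prob\big(X[v]\in\mathcal{B}\text{ for some }v\in A_1\times\dots\times A_N\big)-N\epsilon.
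\]
\end{lemma}

\begin{proof}
For $0\leq l\leq N$, let $H_l$ be the event that $X[v]\in\mathcal{B}$ for some $v$ satisfying $\|v_j-z_j\|\leq r$ for $j\leq l$ and $v_j\in A_j$ for $j>l$. By compactness, this is a closed condition on $X$ and the $A_j$ (in the Hausdorff metric), so it is measurable.

Condition on all of the $\mu_j$, and on $(z_j,A_j)$ for $j\neq l$. Let $E$ be the set of $v_l$ for which $X[v]\in\mathcal{B}$ for some permitted choice of the other $v_j$. These choices range over a compact set, so $E$ is closed. It does not depend on $(z_l,A_l)$. The event $H_{l-1}$ says that $A_l$ meets $E$, and $H_l$ says that the ball about $z_l$ meets $E$. Therefore $\Prob(H_l)\geq\Prob(H_{l-1})-\epsilon$. Summing over $l$ finishes the proof, because $H_N$ implies $\dist(X,\mathcal{B})\leq r/\sqrt2$.
\end{proof}

Call $\mathcal{B}$ \emph{$q$-essential} if, for every choice of vectors $\mu_j$ and matrices $G_j\in\R^{p\times(q+1)}$, it contains $X[G_1u_1,\dots,G_Nu_N]$ for some $u\in(\Sph^q)^N$. Taking the closure of $\mathcal{B}$ preserves this property and does not change distances. Lemma~\ref{lem:replace} with $A=G\Sph^q$, and Lemma~\ref{lem:compare}(i) with $t=\sqrt{2\log(n/\delta)}$, then give
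\begin{equation}\label{eq:transfer}
\Prob\Big(\dist(X,\mathcal{B})\leq\sqrt{(q+1)/2}+\Delta\Big)\geq1-\delta\qquad\text{for every $q$-essential }\mathcal{B}.
\end{equation}

\subsection{Loss of rank}

The next lemma combines the method of \cite{cohen,handel} with the Lusternik--Schnirelmann covering argument. The properties of Stiefel--Whitney classes used here can be found in \cite[\S4]{milnor}.

\begin{lemma}\label{lem:rank}
Suppose that $M(q+2)>d$, and let $J:(\Sph^q)^{kM}\to\R^{2kM\times d}$ be continuous. Assume that negating $u_j$ exchanges rows $2j-1$ and $2j$ of $J(u)$ and leaves the other rows unchanged. Then $\rank J(u)\leq2kM-k$ for some $u$.
\end{lemma}

\begin{proof}
The quotient of $(\Sph^q)^{kM}$ by all sign changes is $B=(\R\mathrm{P}^q)^{kM}$, whose mod $2$ cohomology ring is $\mathbb{F}_2[t_1,\dots,t_{kM}]/(t_1^{q+1},\dots,t_{kM}^{q+1})$. Let $\xi_j$ be the plane bundle on $B$ obtained by letting the $j$th sign change exchange the coordinates of $\R^2$, with the other sign changes acting trivially. It is the sum of a trivial line bundle and the $j$th tautological line bundle, so its total Stiefel--Whitney class is $1+t_j$.

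Divide the pairs into groups $I_1,\dots,I_k$ of size $M$. Let $W_a\subset B$ be the open set on which the $2M$ rows belonging to $I_a$ are linearly independent. Over $W_a$, taking linear combinations of these rows embeds $\bigoplus_{j\in I_a}\xi_j$ in the trivial bundle of rank $d$. The orthogonal complement has rank $d-2M<Mq$. By the Whitney sum formula, its total class is the restriction of
\[
\prod_{j\in I_a}(1+t_j)^{-1}=\prod_{j\in I_a}(1+t_j+\dots+t_j^q).
\]
Classes in degrees above the rank vanish. Hence the component $\omega_a=\prod_{j\in I_a}t_j^q$ of degree $Mq$ restricts to zero on $W_a$, and lifts to $H^*(B,W_a;\mathbb{F}_2)$.

If the $W_a$ covered $B$, then $\omega_1\cdots\omega_k$ would lift to $H^*(B,B;\mathbb{F}_2)=0$. But this product is the nonzero class $\prod_jt_j^q$. At some point, therefore, each of the $k$ groups of rows is linearly dependent, and the total rank is at most $k(2M-1)$.
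\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that $\theta^\star$ is continuous on the set of regular datasets. Suppose that $X_l\to X$, all of them regular. By (B), (C) and the implicit function theorem with a continuous parameter, for large $l$ there are interpolating parameters $\theta_l$ for $X_l$ with $\theta_l\to\theta^\star(X)$. Consequently,
\[
\limsup_l R(\theta^\star(X_l))\leq\lim_l R(\theta_l)=R(\theta^\star(X)).
\]
By (C), the sequence $\theta^\star(X_l)$ is bounded. Each of its limit points interpolates $X$ and has regularizer at most $R(\theta^\star(X))$, so it equals $\theta^\star(X)$ by uniqueness.

Now fix any $\mu_1,\dots,\mu_N$, and any set $I$ of $M$ pairs with $M(q+2)>d$. Let $v_j=G_ju_j$ for $j\in I$, where the $G_j$ are arbitrary matrices and $u_j\in\Sph^q$, and hold the other $v_j$ fixed. We claim that some $X[v]$ in this family is not regular. Otherwise, $\theta^\star(X[v])$ is continuous in $u$. It is also unchanged by negating $u_j$, as $\mathcal{M}$ does not depend on the order of the data. The rows of $DF_{X[v]}(\theta^\star(X[v]))$ belonging to $I$ then satisfy the hypotheses of Lemma~\ref{lem:rank} with $k=1$. They are dependent for some $u$, a contradiction.

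Take $M=N$ and $q=\lfloor2d/n\rfloor-1\geq1$. By the claim, the datasets which are not regular form a $q$-essential set. Since $(q+1)/2\leq d/n$, (\ref{eq:transfer}) proves (\ref{eq:main}).

For the second bound, take $q=\lfloor8d/n\rfloor-1$. Let $A$ equal $G\Sph^q$ with probability $\frac12$, and a single standard Gaussian point otherwise. By Lemma~\ref{lem:compare}(ii), Lemma~\ref{lem:replace} applies with $r=7\sqrt{q+1}$ and $\epsilon=0$. By Hoeffding's inequality, with probability at least $1-e^{-n/16}$, the first alternative occurs for $M\geq n/8$ of the $A_j$. In that case $M(q+2)>d$, and the claim applies. Taking $\mathcal{B}$ to be the closure of the datasets which are not regular gives $r^\star(X)\leq r/\sqrt2\leq14\sqrt{d/n}$ with at least this probability.

The last assertion holds for $p=1$ because $d\geq n$. For $p\geq2$, take $q=p-1$ and $G_j=I_p$, with the $\mu_j$ more than distance $2$ apart. All datasets in this family have distinct inputs. If all are regular, the claim forces $N(q+2)\leq d$.
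\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Set $M=n/(2k)$ and $q=\lfloor d/M\rfloor-1\geq1$, so that $M(q+2)>d$. For any $\mu_j$ and $G_j$, write $X(u)=X[G_1u_1,\dots,G_Nu_N]$. As $\hat\theta$ is continuous and symmetric, Lemma~\ref{lem:rank} applies to $J(u)=DF_{X(u)}(\hat\theta(X(u)))$. The set in the theorem is therefore $q$-essential. Apply (\ref{eq:transfer}), noting that $(q+1)/2\leq kd/n$.
\end{proof}

\subsection{Training error}

The use of the Borsuk--Ulam theorem against continuous parameter selection goes back to the theory of nonlinear widths \cite{devore}. Here it is arranged to exchange most pairs at once.

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Reindex the data so that the $j$th pair carries the noise values $\varepsilon_{(j)}$ and $\varepsilon_{(n+1-j)}$. Let $q=\lfloor d/k\rfloor+1$, so that $kq>d$ and $(q+1)/2\leq d/(2k)+1$. By (\ref{eq:transfer}), it suffices to show that the set in the theorem is $q$-essential. Fix $\mu_j$ and $G_j$, and define $X(u)$ as above.

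For $c=(c_0,\dots,c_{k-1})$ in the unit sphere of $(\R^q)^k$, let $P_c(t)=\sum_lc_lt^l$. This polynomial vanishes at no more than $k-1$ points. The $k$th smallest of $\|P_c(1)\|,\dots,\|P_c(N)\|$ is thus positive and continuous in $c$, and so is bounded below by some $\kappa>0$. Define
\[
a_j(c)=\frac{P_c(j)}{\max\{\kappa,\|P_c(j)\|\}},\qquad u_j(c)=\Big(a_j(c),\sqrt{1-\|a_j(c)\|^2}\Big)\in\Sph^q.
\]
Each $a_j$ is odd, so $u_j(-c)=-u_j(c)$ whenever $\|P_c(j)\|\geq\kappa$. This holds for all but at most $k-1$ indices.

The map $c\mapsto\hat\theta(X(u(c)))$ is continuous from $\Sph^{kq-1}$ to $\R^d$, and $kq-1\geq d$. By the Borsuk--Ulam theorem, there is a $c$ for which the datasets $X^\pm=X(u(\pm c))$ yield the same weights $\theta$. If $u_j(-c)=-u_j(c)$, each input $x$ of the $j$th pair carries noise $\varepsilon_{(j)}$ in one dataset and $\varepsilon_{(n+1-j)}$ in the other. With $e=f(x,\theta)-g(x)$, its two squared residuals sum to
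\[
(e-\varepsilon_{(j)})^2+(e-\varepsilon_{(n+1-j)})^2\geq2\sigma_j^2.
\]
Since $\sigma_1\geq\dots\geq\sigma_N\geq0$ and at most $k-1$ pairs are omitted, $\hat L(X^+)+\hat L(X^-)\geq\frac4n\sum_{j=k}^N\sigma_j^2$. One of $X^\pm$ therefore lies in the required set.
\end{proof}

\subsection{Constructions}

Both remaining proofs use a standard general position argument.

\begin{lemma}\label{lem:generic}
Let $V$ be a finite-dimensional vector space. Let $Z\subset V$ be closed under scalar multiplication, and a finite union of smooth submanifolds of codimension at least $n(s+1)$. There is a polynomial $Q:\R^s\to V$ such that $\sum_{i=1}^nc_iQ(x_i)\notin Z$ whenever the $x_i$ are distinct and $c\neq0$.
\end{lemma}

\begin{proof}
Let $\mathcal{P}$ be the space of $V$-valued polynomials of degree less than $n$. These take arbitrary values at $n$ distinct points. Thus $(Q,x_1,\dots,x_n,c)\mapsto\sum_ic_iQ(x_i)$ is a submersion when the $x_i$ are distinct and $c\in\Sph^{n-1}$. The preimage of $Z$ is a finite union of manifolds of dimension at most $\dim\mathcal{P}+ns+n-1-n(s+1)<\dim\mathcal{P}$. Its projection to $\mathcal{P}$ has measure zero, and any $Q$ outside this projection will do.
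\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\Pi_s$ denote projection onto the first $s$ coordinates.

(a) The Jacobian has rows $\Pi_dx_i$, and a dataset is regular exactly when these are independent. With probability at least $1-\delta$, its smallest singular value satisfies $s_{\min}\geq\sqrt d-\sqrt n-\sqrt{2\log(1/\delta)}$ \cite[Theorem II.13]{davidson}. By the Eckart--Young theorem, reducing its rank to at most $n-k$ requires $n\max_i\|x_i-x_i'\|^2\geq ks_{\min}^2$.

(b) The norm of a standard Gaussian in $\R^s$ has variance at most $1$, and so has mean at least $\sqrt{s-1}$. By concentration and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:sep}
\tfrac12\min_{i\neq j}\|\Pi_sx_i-\Pi_sx_j\|\geq\sqrt{(s-1)/2}-\Delta.
\end{equation}
Apply Lemma~\ref{lem:generic} with $V=\R^d$ and $Z=\{0\}$, and let $f(x,\theta)=\theta\cdot Q(\Pi_sx)$. Every dataset with distinct projected inputs is regular, so (\ref{eq:sep}) gives the claim.

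(c) Let $\chi$ be a smooth function supported in the open unit ball of $\R^s$, with $\chi(0)=1$. Take $f(x,\theta)=\sum_{i=1}^{2k}a_i\chi(\Pi_sx-b_i)$, ignoring any remaining parameters, and train by setting $a_i=y_i$ and $b_i=\Pi_sx_i$. Whenever the projected inputs are at least distance $1$ apart, $\hat L=\sigma^2(1-2k/n)$. This is below the level $\sigma^2(1-2(k-1)/n)$ in Theorem~\ref{thm:noise}. The claim again follows from (\ref{eq:sep}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cold}]
Let $w=n+\lceil\sqrt{n(p+1)}\rceil$. The $w\times w$ matrices of rank $j\leq n$ form a manifold of codimension $(w-j)^2\geq n(p+1)$. By Lemma~\ref{lem:generic}, there is a polynomial $Q:\R^p\to\R^{w\times w}$ such that $Q_c=\sum_ic_iQ(x_i)$ has rank at least $n+1$ for all $X\in\mathcal{C}$ and $c\neq0$. Define
\[
f(x,\theta)=a^\top Q(x)b,\qquad\theta=(a,b)\in\R^{2w}.
\]
For $X$ in any compact subset of $\mathcal{C}$, the singular values $s_1\geq\dots\geq s_w$ of $Q_c$ satisfy $s_{n+1}\geq\kappa\|c\|$ for some $\kappa>0$.

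Under $\pi_\tau$, the vectors $a$ and $b$ are independent Gaussians with covariance $\tau I$. Let $\omega=(\omega_a,\omega_b)\in\R^{2w}$. Integrating first over $a$, and then over $b$ in a basis of singular vectors, gives
\begin{equation}\label{eq:fourier}
\big|\E_{\pi_\tau}e^{\ii c\cdot F_X(\theta)+\ii\omega\cdot\theta}\big|
\leq\E_b\,e^{-\frac\tau2\|Q_cb+\omega_a\|^2}
\leq\prod_{l=1}^w(1+\tau^2s_l^2)^{-\frac12}
\leq(1+\tau^2\kappa^2\|c\|^2)^{-\frac{n+1}2}.
\end{equation}
The middle step uses $\E e^{-(t\zeta+m)^2/2}\leq(1+t^2)^{-1/2}$ for $\zeta\sim\mathcal{N}(0,1)$ and all real $t,m$. The right-hand side of (\ref{eq:fourier}) is integrable over $c\in\R^n$. By dominated convergence,
\[
\Psi_\gamma(\omega)=\frac1{(2\pi)^n}\int_{\R^n}e^{-\ii c\cdot y-n\gamma\|c\|^2/4}\;\E_{\pi_\tau}e^{\ii c\cdot F_X(\theta)+\ii\omega\cdot\theta}\,\dd c
\]
is jointly continuous in $(\gamma,X,y,\omega)\in[0,\infty)\times\mathcal{C}\times\R^n\times\R^{2w}$.

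For $\gamma>0$, let $\varphi_\gamma$ be the density of $\mathcal{N}(0,\frac{n\gamma}2I_n)$. Fourier inversion gives
\[
\Psi_\gamma(\omega)=\E_{\pi_\tau}\big[e^{\ii\omega\cdot\theta}\varphi_\gamma(F_X(\theta)-y)\big],
\]
so $\rho_\gamma$ has characteristic function $\Psi_\gamma(\omega)/\Psi_\gamma(0)$.

We next check that $\Psi_0(0)>0$. Given $b$, the vector $F_X(\theta)$ is Gaussian, with some mean $m_b$ and with covariance $\tau\Sigma_b$, where $c^\top\Sigma_bc=\|Q_cb\|^2$. By (\ref{eq:fourier}), $\E_b\int e^{-\tau c^\top\Sigma_bc/2}\,\dd c<\infty$, so $\Sigma_b$ is invertible almost surely. Now $\Psi_\gamma(0)$ is the average over $b$ of the density of $\mathcal{N}(m_b,\tau\Sigma_b+\frac{n\gamma}2I_n)$ at $y$. These densities have positive limits as $\gamma\to0^+$, and Fatou's lemma gives $\Psi_0(0)>0$.

The ratio $\Psi_\gamma(\omega)/\Psi_\gamma(0)$ is therefore jointly continuous up to $\gamma=0$. L\'evy's continuity theorem gives both the limit $\rho_0$ and the asserted weak continuity. Finally, for each $\epsilon>0$,
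\[
\rho_\gamma\big(\|F_X(\theta)-y\|>\epsilon\big)\leq\frac{\sup_{\|v\|>\epsilon}\varphi_\gamma(v)}{\Psi_\gamma(0)}\longrightarrow0\qquad\text{as }\gamma\to0^+.
\]
The set on the left is open, so it has $\rho_0$-measure zero. Hence $\rho_0(\mathcal{M})=1$.
\end{proof}

\end{document}
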